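# Stochastic Games with Long Horizons: Expansion, Tightness, and Periodicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Zero-sum stochastic games* are a basic model of dynamic conflict. We study how the value $V_n$ of the total payoff over $n$ stages grows with $n$. In 1976, Bewley and Kohlberg approximated $V_n$ by fractional powers of $n$ with error $O(\ln n)$, and to our knowledge this is still the best general result. In this paper we determine the form of $V_n$ up to $o(1)$. We adapt a technique of Feng and Paudice for adversarial training, in which comparison points are corrected by solving a reduced problem on the time scale $\ln n$. For finite games with $d$ states we prove three results: (i) up to a bounded remainder, $V_n$ is a finite sum of rational powers of $n,\ \ln n,\ \ln\ln n,\dots$, with at most $d-1$ nested logarithms, (ii) this depth is attained, and fractional powers of logarithms do occur, and (iii) the remainder is asymptotically periodic. With one more logarithm, (i) holds for every semialgebraic map that is nonexpansive in some norm. In particular, the cosmic convergence conjecture, which is false in general, holds for semialgebraic maps.

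## 1 Introduction

In a *stochastic game* (Shapley, 1953), two players repeatedly choose actions that determine both a payoff and the distribution of the next state. The vector $V_n$ of $n$-stage values obeys the recursion $V_{n+1}=T(V_n)$, where $T$ is the Shapley operator. Describing $V_n$ for large $n$ therefore amounts to describing undiscounted value iteration.

When only one player moves in each state, $T$ is piecewise affine and the answer is classical: $V_n$ is a linear term plus an asymptotically periodic sequence. Simultaneous moves make $T$ much more nonlinear, and optimal mixed actions can keep changing with the remaining horizon. Bewley and Kohlberg (1976a) proved that $V_n/n$ converges. They then showed (1976b) that

$$V_n=\sum_{k=1}^{M}c_k\,n^{k/M}+O(\ln n)\tag{1}$$

for some integer $M$ and vectors $c_k$. The error can really be of order $\ln n$, so no further powers of $n$ can remove it. This leaves open which growth rates hide in the error term, and whether it can oscillate without bound.

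Our approach comes from the analysis of adversarial logistic regression by Feng and Paudice (2026). They first compare gradient descent with points moving along a ray, which leaves a cumulative error of order $\ln t$. They then observe that the remaining component is driven by a fixed reduced objective, weighted by about $1/t$. This objective may have no minimizer. Adding its escape direction to the comparison points makes the cumulative error bounded and exposes a $\ln\ln t$ term. We show that the logarithm in (1) has the same origin and can be removed in the same way, although a game offers no objective function, convexity or inner product to work with.

### 1.1 Our Contributions

We work with semialgebraic nonexpansive maps of $\mathbb R^d$, a class that contains the Shapley operators of all finite games.

**Expansion of the Iterates.** Up to a bounded remainder, every orbit is a finite sum of rational powers of iterated logarithms (Theorem 3.1). For games, this improves the error in (1) from $O(\ln n)$ to $O(1)$. For maps without fixed points, it implies that all orbits converge in direction (Corollary 3.3).

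**Tightness of the Expansion.** We give a three-state game whose value is $\sqrt{2\ln n}+O(1)$. We also give a $d$-state game whose value involves $d-1$ nested logarithms, which matches our upper bound (Proposition 3.2).

**Periodicity of the Remainder.** For polyhedral norms, the remainder converges to a cycle (Theorem 4.2). This gives an expansion with error $o(1)$ for every finite stochastic game.

### 1.2 Related Works

**Values of Long Games.** The closest work is Bewley and Kohlberg (1976b), who obtain (1) from an approximate solution of the recursion. Our first step is a version of their result for multivalued operators, with a separate proof. Schweitzer and Federgruen (1977) describe the periodic behavior of value iteration in Markov decision processes. Kohlberg (1980) showed that piecewise affine nonexpansive maps have invariant half-lines, which gives $V_n=nc+O(1)$ for perfect-information games. Bolte, Gaubert and Vigeral (2015) extended the convergence of $V_n/n$ to definable operators. Without tameness even this can fail (Kohlberg and Neyman, 1981; Vigeral, 2013).

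**Nonexpansive Maps without Fixed Points.** In Hilbert space, $T^nx/n$ converges (Pazy, 1971), but the limit may be zero. Bauschke, Douglas and Moursi (2016) conjectured that in Euclidean space $T^nx/\|T^nx\|$ always converges, a property they call cosmic convergence. Ryu (2018) gave a counterexample.

**Iterated Logarithms in Gradient Dynamics.** Such terms appear in logistic regression on degenerate data (Soudry et al., 2018), and the refined comparison points of Feng and Paudice (2026) build on Ji and Telgarsky (2018). Haiden et al. (2018) construct approximate solutions of geometric gradient flows recursively in logarithmic time, with integrable error; see also Lam (2026). These works read off the reduced problem from support vectors or from an algebraic filtration. We obtain it as a limit of graphs, and we need a new argument to show that the recursion stops.

## 2 Preliminaries

### 2.1 Finite Zero-Sum Stochastic Games

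A game has $d$ states and finitely many actions in each state. If the maximizer plays $a$ and the minimizer plays $b$ in state $s$, the payoff is $g(s,a,b)$ and the next state is drawn from $q(\cdot\mid s,a,b)$. The *Shapley operator* is

$$T_s(x)=\operatorname{val}\Big[g(s,a,b)+\sum_{s'}q(s'\mid s,a,b)\,x_{s'}\Big]_{a,b},$$

where $\operatorname{val}$ is the value of a matrix game. The value of the total payoff over $n$ stages is $V_n=T^n0$ (Shapley, 1953). The map $T$ is order preserving and satisfies $T(x+r\mathbf 1)=Tx+r\mathbf 1$, so it is nonexpansive in the sup norm. It is also *semialgebraic*: its graph is a finite union of sets defined by polynomial equalities and inequalities.

### 2.2 General Nonexpansive Maps

We fix a norm $\|\cdot\|$ on $\mathbb R^d$ and write $|\cdot|$ for the Euclidean norm.

**Definition 2.1.** We use the following functions.

- *Iterated logarithms:* $\ell_0(t)=t$ and $\ell_{j+1}(t)=\ln\ell_j(t)$, for large $t$.
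- *Power sums:* finite sums $P(t)=\sum_kc_kt^{\alpha_k}$ with $c_k\in\mathbb R^d$ and $\alpha_k\in\mathbb Q\cap(0,1]$. A power sum is *linear* if $P(t)=ct$, where $c=0$ is allowed.

**Assumption 2.2.** The map $T:\mathbb R^d\to\mathbb R^d$ is semialgebraic, and $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$.

## 3 Expansion of the Iterates

This section describes orbits up to a bounded error. The proofs are in Appendix B.

**Theorem 3.1.** *Under Assumption 2.2, let $m=d$. If $T$ is a Shapley operator, let $m=d-1$ instead. There are unique power sums $P_0,\dots,P_m$ such that:*

*(i) for every $x\in\mathbb R^d$,*
$$T^nx=P_0(n)+P_1(\ln n)+P_2(\ln\ln n)+\dots+P_m(\ell_m(n))+O(1);$$

*(ii) $P_m$ is linear;*

*(iii) $P_0=0$ if and only if $T$ has a fixed point.*

For games, $P_0$ is the sum in (1), and the other terms describe its error. The theorem rules out unbounded oscillation, as well as mixed terms such as $\ln n/\ln\ln n$. The next result shows that the new kinds of terms are needed.

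**Proposition 3.2.**

*(i) There is a game with three states, two of them absorbing, whose value in the third state is $\sqrt{2\ln n}+O(1)$.*

*(ii) For every $d$, there is a game with states $0,\dots,d-1$ such that*
$$V_n(s)=2\ell_0(n)+\dots+2\ell_{s-1}(n)+\ell_s(n)+O(1)\quad\text{for every }s.$$

*(iii) For every $d$, some map satisfying Assumption 2.2 has $P_d\neq0$.*

For example, three states suffice for the value $2n+2\ln n+\ln\ln n+O(1)$. Taking the leading term of $P_0$ in Theorem 3.1 gives the following.

**Corollary 3.3.** *Under Assumption 2.2, suppose that $T$ has no fixed point. Then there are $\alpha\in\mathbb Q\cap(0,1]$ and $c\neq0$ such that $n^{-\alpha}T^nx\to c$ for every $x$. In particular, $T^nx/\|T^nx\|\to c/\|c\|$.*

This covers alternating projections and Douglas–Rachford splitting for any two nonempty closed convex semialgebraic sets, including weakly infeasible semidefinite systems.

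**Proof Overview of Theorem 3.1.** For any comparison points $W(n)$, nonexpansiveness gives

$$\|T^Nx-W(N)\|\le\|T^{n_0}x-W(n_0)\|+\sum_{n=n_0}^{N-1}\|TW(n)-W(n+1)\|.\tag{2}$$

We therefore look for comparison points whose defects $\|TW(n)-W(n+1)\|$ are summable.

A first pass finds points within $O(1)$ of a power sum $P(t)$, with defect $O(1/t)$ (Proposition B.1). This is the accuracy of (1). We then center the dynamics at $P(t)$ and multiply velocities by $t$. The rescaled dynamics converge to an autonomous, possibly multivalued, *reduced problem* whose time variable is $\ln t$. If $Y$ is a comparison curve for the reduced problem, then a polynomially small correction of $P(t)+Y(\ln t)$ has summable defects (Proposition B.3).

The reduced problem is of the same type as the original one, so the construction can be repeated. To see that it stops, note that shifting $t$ by $o(t)$ moves the center but does not change the limit. The graph of the reduced problem therefore gains a new translation symmetry, unless the original problem has a straight-line solution (Proposition B.2). There are at most $d$ independent symmetries.

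## 4 Periodicity of the Remainder

We now turn to the $O(1)$ term. A norm is *polyhedral* if its unit ball is a polytope, as for the sup norm. Bounded orbits are well understood for such norms.

**Theorem 4.1** (Nussbaum, 1990; Sine, 1990; see Lemmens and Nussbaum, 2012, Chapter 4). *For each polyhedral norm on $\mathbb R^d$ there is an integer $p\ge1$ with the following property. If $X\subset\mathbb R^d$ is compact and $f:X\to X$ is nonexpansive, then $f^{pk}(x)$ converges as $k\to\infty$ for every $x\in X$.*

This does not apply directly, because the remainder follows a recursion that depends on time. Its conclusion nevertheless survives.

**Theorem 4.2.** *Let Assumption 2.2 hold for a polyhedral norm, and let $p$ be as in Theorem 4.1. For every $x$ there is a sequence $(b_n)$ with $b_{n+p}=b_n$ such that*
$$T^nx=\sum_{j=0}^mP_j(\ell_j(n))+b_n+o(1).$$
*In particular, this holds for the values $V_n$ of every finite stochastic game. In that case the least period of $(b_n)$ is at most $\binom d{\lfloor d/2\rfloor}$.*

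The periodic term is needed, as two alternating states with payoffs $1$ and $-1$ show. A condition on the norm is also needed, as an irrational rotation of the plane shows.

**Proof Overview of Theorem 4.2.** Theorem 4.1 implies that the remainder moves by $o(1)$ over $p$ steps. It could still drift slowly, but only finitely many time scales matter (Lemma C.1). We go through them from the fastest to the slowest. If a scale has infinite total duration, the remainder approaches the equilibria of a limiting flow, since polyhedral norms allow no continuous rotation. At the first scale with finite total duration, a comparison argument forces convergence (Lemma C.2). The details are in Appendix C.

## 5 Conclusion and Future Direction

We determined the form of the $n$-stage value of a finite stochastic game up to $o(1)$, with the optimal number of nested logarithms. Our proof gives no explicit bound on the denominators of the exponents, and it uses semialgebraicity in an essential way. It would be interesting to know whether a similar expansion holds for nonexpansive maps built from exponentials, such as the operators of entropy-regularized games.

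## References

- Barbu, V. (2010). *Nonlinear Differential Equations of Monotone Types in Banach Spaces.* Springer.
- Bauschke, H. H., Douglas, G. R., and Moursi, W. M. (2016). On a result of Pazy concerning the asymptotic behaviour of nonexpansive mappings. *J. Fixed Point Theory Appl.*, 18.
- Benaïm, M. and Hirsch, M. W. (1996). Asymptotic pseudotrajectories and chain recurrent flows, with applications. *J. Dynam. Differential Equations*, 8.
- Bewley, T. and Kohlberg, E. (1976a). The asymptotic theory of stochastic games. *Math. Oper. Res.*, 1.
- Bewley, T. and Kohlberg, E. (1976b). The asymptotic solution of a recursion equation occurring in stochastic games. *Math. Oper. Res.*, 1.
- Bochnak, J., Coste, M., and Roy, M.-F. (1998). *Real Algebraic Geometry.* Springer.
- Bolte, J., Gaubert, S., and Vigeral, G. (2015). Definable zero-sum stochastic games. *Math. Oper. Res.*, 40.
- Feng, Y. and Paudice, A. (2026). Adversarial training with large step sizes: Implicit bias, optimization, and sharpness. arXiv:2611.08457.
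- Haiden, F., Katzarkov, L., Kontsevich, M., and Pandit, P. (2018). Iterated logarithms and gradient flows. arXiv:1802.04123.
- Ji, Z. and Telgarsky, M. (2018). Risk and parameter convergence of logistic regression. arXiv:1803.07300.
- Kohlberg, E. (1980). Invariant half-lines of nonexpansive piecewise-linear transformations. *Math. Oper. Res.*, 5.
- Kohlberg, E. and Neyman, A. (1981). Asymptotic behavior of nonexpansive mappings in normed linear spaces. *Israel J. Math.*, 38.
- Lam, S. T. (2026). Semistability and asymptotics of geometric flows. arXiv:2606.09235.
- Lemmens, B. and Nussbaum, R. (2012). *Nonlinear Perron–Frobenius Theory.* Cambridge University Press.
- Lemmens, B. and Scheutzow, M. (2005). On the dynamics of sup-norm non-expansive maps. *Ergodic Theory Dynam. Systems*, 25.
- Nussbaum, R. D. (1990). Omega limit sets of nonexpansive maps: finiteness and cardinality estimates. *Differential Integral Equations*, 3.
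- Pazy, A. (1971). Asymptotic behavior of contractions in Hilbert space. *Israel J. Math.*, 9.
- Ryu, E. K. (2018). Cosmic divergence, weak cosmic convergence, and fixed points at infinity. *J. Fixed Point Theory Appl.*, 20.
- Schweitzer, P. J. and Federgruen, A. (1977). The asymptotic behavior of undiscounted value iteration in Markov decision problems. *Math. Oper. Res.*, 2.
- Shapley, L. S. (1953). Stochastic games. *Proc. Natl. Acad. Sci. USA*, 39.
- Sine, R. (1990). A nonlinear Perron–Frobenius theorem. *Proc. Amer. Math. Soc.*, 109.
- Soudry, D., Hoffer, E., Nacson, M. S., Gunasekar, S., and Srebro, N. (2018). The implicit bias of gradient descent on separable data. *JMLR*, 19.
- van den Dries, L. (1998). *Tame Topology and O-minimal Structures.* Cambridge University Press.
- Vigeral, G. (2013). A zero-sum stochastic game with compact action sets and no asymptotic value. *Dyn. Games Appl.*, 3.
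- Walker, R. J. (1950). *Algebraic Curves.* Princeton University Press.
- Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, 9.

# Supplementary Materials

## A More Background

### A.1 Tame functions

*Definable* means first-order definable, with real parameters, in $(\mathbb R,+,\cdot,<,\exp)$. Semialgebraic sets and the logarithm are definable. We use four standard facts (Bochnak et al., 1998; van den Dries, 1998; Wilkie, 1996).

- **(F1)** A set described by a first-order formula in semialgebraic sets is semialgebraic. The same holds for definable sets. This covers compositions, suprema, limits and derivatives.
- **(F2)** A definable function $f:(a,\infty)\to\mathbb R$ is eventually $C^1$ and monotone.
- **(F3)** A semialgebraic function $f:(a,\infty)\to\mathbb R$ is eventually zero, or $f(t)\sim ct^\alpha$ with $c\neq0$ and $\alpha\in\mathbb Q$.
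- **(F4)** Every real-valued semialgebraic function $f$ satisfies $Q(z,f(z))=0$ for some nonzero polynomial $Q$.

By (F2), a bounded definable function converges, has integrable derivative near infinity, and has absolutely summable increments. An integrable definable function tends to zero and is absolutely summable along the integers. Statements about $t$ or $n$ below refer to sufficiently large values.

### A.2 Dissipative sets and their limits

We regard a set $\Gamma\subset\mathbb R^d\times\mathbb R^d$ as a list of positions $x$ and allowed velocities $v$. It is *m-dissipative* if, for every $\nu>0$:

- **(D1)** $\|x-x'\|\le\|x-x'-\nu(v-v')\|$ for all $(x,v),(x',v')\in\Gamma$;
- **(D2)** for every $z\in\mathbb R^d$ there is $(x,v)\in\Gamma$ with $x-\nu v=z$.

By (D1), the point in (D2) is unique and the *resolvent* $J_\nu:z\mapsto x$ is nonexpansive. Since $\Gamma=\{(J_1z,J_1z-z):z\in\mathbb R^d\}$, the set $\Gamma$ is closed.

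Given (D1), it suffices to check (D2) for $\nu=1$. Indeed, if it holds for $\nu$ and $\nu'>\nu/2$, then the fixed point of the contraction $x\mapsto J_\nu\big(\frac\nu{\nu'}z+(1-\frac\nu{\nu'})x\big)$ solves it for $\nu'$.

Translations of $\mathbb R^{2d}$ preserve m-dissipativity, and so do the maps $(x,v)\mapsto(ax,bv)$ with $a,b>0$. If $T$ is nonexpansive, then
$$\Gamma_T=\{(x,Tx-x):x\in\mathbb R^d\}$$
is m-dissipative. Here (D1) follows from the triangle inequality, and (D2) from the contraction $x\mapsto(z+\nu Tx)/(1+\nu)$.

**Lemma A.1.** *Let $(\Gamma_t)$ be a definable family of m-dissipative sets with $\operatorname{dist}(0,\Gamma_t)=O(1)$. Let $J^t$ be the resolvent of $\Gamma_t$ for $\nu=1$. Then $J^t$ converges locally uniformly to the resolvent $J$ of an m-dissipative set $\Gamma_\infty$, which we denote by $\lim\Gamma_t$. Moreover:*

*(a) every point of $\Gamma_\infty$ is the limit of a definable curve $\xi_t\in\Gamma_t$;*

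*(b) if $t_k\to\infty$, $\xi_k\in\Gamma_{t_k}$ and $\xi_k\to\xi$, then $\xi\in\Gamma_\infty$;*

*(c) if the family is semialgebraic, then so is $\Gamma_\infty$, and there is $\varepsilon>0$ such that $|J^tz-Jz|\le t^{-\varepsilon}$ whenever $t$ is large and $|z|\le t^\varepsilon$.*

*Proof.* Take bounded points $(x_t,v_t)\in\Gamma_t$. Since $J^t(x_t-v_t)=x_t$ and $J^t$ is nonexpansive, $J^tz$ is bounded for each $z$. By (F2) it has a limit $Jz$. The convergence is locally uniform by equicontinuity.

Let $\Gamma_\infty=\{(Jz,Jz-z):z\in\mathbb R^d\}$. The curves $(J^tz,J^tz-z)$ give (a). Passing to the limit in $x_k=J^{t_k}(x_k-v_k)$ gives (b). Property (D1) passes to the limit by (a), and (D2) holds for $\nu=1$ by construction.

In (c), $J$ is semialgebraic by (F1). So is
$$R(t)=\sup\Big\{R\in(0,t]:\ \sup_{|z|\le R}|J^tz-Jz|\le1/R\Big\}.$$
Locally uniform convergence gives $R(t)\to\infty$. By (F3), $R(t)>t^\varepsilon$ for some $\varepsilon>0$, which proves the estimate. ∎

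## B Proofs for Section 3

In B.1–B.3, $\Gamma$ is a semialgebraic m-dissipative set. Write $D_t(x,v)=(x,tv)$. For a power sum $P$, define the semialgebraic family of m-dissipative sets
$$\Gamma^P_t=D_t\big(\Gamma-(P(t),P'(t))\big).$$

### B.1 Preliminary comparison points

**Proposition B.1.** *There is a power sum $P$ with $\operatorname{dist}(0,\Gamma_t^P)=O(1)$.*

*Proof.* We add one term at a time. To show that the process ends, we adapt the degree argument from the Newton–Puiseux theorem (Walker, 1950).

*Step 1: adding a term.* Start from $P^{(0)}=0$, for which the distance is $O(t)$. Suppose the distance for $P^{(k)}$ is unbounded. By (F3) it has exact order $t^{\alpha_k}$ for a rational $\alpha_k>0$. Lemma A.1 gives
$$\Lambda_k=\lim t^{-\alpha_k}\Gamma_t^{P^{(k)}},\qquad 0\notin\Lambda_k,\tag{3}$$
where the second statement follows from part (a).

By (D2) with $\nu=1/\alpha_k$ and $z=0$, the set $\Lambda_k$ contains a point $\xi_k=(c_k,\alpha_kc_k)$. Put $P^{(k+1)}=P^{(k)}+c_kt^{\alpha_k}$. Then
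$$\Gamma_t^{P^{(k+1)}}=\Gamma_t^{P^{(k)}}-t^{\alpha_k}\xi_k,$$
and by part (a) this set is at distance $o(t^{\alpha_k})$ from $0$.

Assume for a contradiction that the process never ends. Then $1\ge\alpha_0>\alpha_1>\dots>0$, and
$$\Gamma_t^{P^{(k)}}=D_t\Gamma-g_k(t),\qquad g_k(t)=\sum_{j<k}t^{\alpha_j}\xi_j.$$

*Step 2: leading polynomials.* Fix a coordinate $i$. A point $\xi=(x,v)\in D_t\Gamma$ satisfies $x=J_t(x-v)$, where $J_t$ is the resolvent of $\Gamma$. By (F4), there is a nonzero polynomial $Q(t,\xi)$ that vanishes for $\xi\in D_t\Gamma$ and depends on $\xi$ only through $(x-v,x_i)$.

The expression $Q(t,g_k(t)+t^{\alpha_k}\xi)$ is a nonzero finite sum of powers of $t$ with coefficients polynomial in $\xi$. Let $H_k(\xi)\not\equiv0$ be the coefficient of the highest power. It depends only on $(x-v,x_i)$, and it vanishes on $\Lambda_k$ by Lemma A.1(a).

Split $Q(t,g_k(t)+\zeta)$ into homogeneous parts in $\zeta$. Let $e_{k,j}$ be the highest exponent of $t$ in the part of degree $j$, with $e_{k,j}=-\infty$ if that part is zero. Using $g_k+t^{\alpha_k}(\xi_k+\xi)=g_{k+1}+t^{\alpha_k}\xi$, we see that:

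- the degrees that occur in $H_k$ are the maximizers $j$ of $e_{k,j}+j\alpha_k$;
- the degrees that occur in $H_k(\xi_k+\cdot)$ are the maximizers $j$ of $e_{k+1,j}+j\alpha_k$.

Suppose $j$ occurs in $H_k(\xi_k+\cdot)$ and $j'$ occurs in $H_{k+1}$. Adding the two maximality inequalities gives $(j-j')(\alpha_k-\alpha_{k+1})\ge0$, so $j'\le j$. Thus every degree in $H_k(\xi_k+\cdot)$ lies between $\deg H_{k+1}$ and $\deg H_k$.

The integers $\deg H_k$ are therefore nonincreasing, hence eventually constant. So there is $k_0$ such that, for every $k\ge k_0$ and every coordinate $i$, the polynomial $G_k=H_k(\xi_k+\cdot)$ is homogeneous.

*Step 3: a new denominator is impossible.* Let $M$ be a common denominator of $\alpha_0,\dots,\alpha_{k_0}$. Only finitely many $\alpha_k$ lie in $\frac1M\mathbb Z$, so there is a first $k>k_0$ with $\alpha_k\notin\frac1M\mathbb Z$. All finite $e_{k,j}$ lie in $\frac1M\mathbb Z$. Hence two consecutive degrees cannot both occur in $H_k$.

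Let $r=\deg H_k$. The part of degree $r-1$ in $H_k(\xi)=G_k(\xi-\xi_k)$ is minus the derivative of $G_k$ along $\xi_k$. This derivative must vanish identically. So $G_k$ is invariant along $\xi_k$, and $H_k=G_k$ is homogeneous.

Write $H_k=h(x-v,x_i)$, and choose $z$ with $h(z,\cdot)\not\equiv0$. Let $J$ be the resolvent of $\Lambda_k$ for $\nu=1$. For every $\sigma>0$,
$$0=h\big(\sigma z,J(\sigma z)_i\big)=\sigma^r\,h\big(z,J(\sigma z)_i/\sigma\big).$$
So $J(\sigma z)_i/\sigma$ stays in a finite set. Letting $\sigma\to0$ gives $J(0)_i=0$. This holds for every $i$, so $0\in\Lambda_k$, which contradicts (3). ∎

### B.2 The reduced problem

Fix $P$ as in Proposition B.1. By Lemma A.1, the *reduced problem* $\widetilde\Gamma=\lim\Gamma_t^P$ is semialgebraic and m-dissipative. Define the subspace of translation symmetries
$$L(\Gamma)=\{\xi\in\mathbb R^{2d}:\ \Gamma+r\xi\subseteq\Gamma\text{ for all }r\in\mathbb R\}.$$
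By (D1) with $\nu=1$, it contains no nonzero vector $(x,x)$. Hence $\dim L(\Gamma)\le d$.

**Proposition B.2.** *At least one of the following holds:*

*(a) there are $x_0,c\in\mathbb R^d$ with $(x_0+tc,c)\in\Gamma$ for all $t$;*

*(b) $\dim L(\widetilde\Gamma)>\dim L(\Gamma)$.*

*Proof.* Write $L=L(\Gamma)$, and set
$$E=\{x:(x,0)\in L\},\qquad F=\{v:(x,v)\in L\text{ for some }x\}.$$
Then $\dim E+\dim F=\dim L$. The set $\Gamma_t^P$ is invariant under translation by $(x,0)$ for $x\in E$, and by $(x/t,v)$ for $(x,v)\in L$. Lemma A.1(a,b) gives $E\times F\subseteq L(\widetilde\Gamma)$.

The subspace $C=E^\perp\times F^\perp$ is invariant under every $D_t$. It meets both $L$ and $E\times F$ trivially, so by dimension it is a complement of each. Let $\gamma=(P,P')$, and let $\bar\gamma$ be its projection onto $C$ along $L$. Then
$$\Gamma_t^P=D_t(\Gamma-\bar\gamma(t)).$$
Both $\bar\gamma(t)$ and $\theta(t)=tD_t\bar\gamma'(t)$ are finite sums of powers of $t$ with values in $C$.

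*Case 1: $\theta$ is unbounded.* Then $\theta(t)=t^\beta(e+o(1))$ with $\beta>0$ and $0\ne e\in C$. Fix $r\in\mathbb R$ and put $t'=t+rt^{1-\beta}$. We have $t'/t\to1$ and
$$\Delta_t:=D_t\big(\bar\gamma(t')-\bar\gamma(t)\big)=\int_t^{t'}D_{t/\tau}\,\theta(\tau)\,\frac{d\tau}\tau\longrightarrow re.$$
Also $D_{t/t'}\Gamma_{t'}^P+\Delta_t=\Gamma_t^P$. Lemma A.1(a,b) now gives $\widetilde\Gamma+re\subseteq\widetilde\Gamma$. Hence $e\in L(\widetilde\Gamma)$. Since $e\notin E\times F$, alternative (b) holds.

*Case 2: $\theta$ is bounded.* Then $t\bar\gamma'(t)$ is bounded, so $\bar\gamma$ contains no positive power of $t$. Let $c$ be the coefficient of $t$ in $P$. The coefficients of $t^1$ and $t^0$ in $\gamma$ are $(c,0)$ and $(0,c)$. It follows that $(c,0)\in L$, and that $\bar\gamma(t)$ converges to some $\bar\gamma_\infty\in(0,c)+L$.

Pick $(x_0,v_0)\in\widetilde\Gamma$ and points $\xi_t\in\Gamma_t^P$ converging to it. Then $\bar\gamma(t)+D_{1/t}\xi_t\in\Gamma$. As $\Gamma$ is closed, $\bar\gamma_\infty+(x_0,0)\in\Gamma$. Translating by elements of $L$ gives $(x_0+tc,c)\in\Gamma$ for all $t$, so alternative (a) holds. ∎

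### B.3 Refined comparison points

A *comparison curve* for $\Gamma$ is a definable curve $(W(t),U(t))\in\Gamma$ with
$$W(t)=O(t),\qquad\int^\infty|W'(t)-U(t)|\,dt<\infty.$$
By (F2), $W'$ is then bounded and $W'-U\to0$. Hence $U$ is bounded.

**Proposition B.3.** *Let $m\ge d-\dim L(\Gamma)$ be an integer. Then $\Gamma$ has a comparison curve with*
$$W(t)=\sum_{j=0}^mP_j(\ell_j(t))+O(1),$$
*where the $P_j$ are power sums and $P_m$ is linear. If $P_0=0$, then $\Gamma$ contains a point of the form $(x,0)$.*

*Proof.* We use induction on $m$. If alternative (a) of Proposition B.2 holds, take $W=x_0+tc$, $U=c$, $P_0(t)=ct$ and all other $P_j=0$. This alternative must hold when $m=0$, since $\dim L(\widetilde\Gamma)\le d$.

Otherwise $m-1\ge d-\dim L(\widetilde\Gamma)$. Let $(Y,Z)$ be the comparison curve for $\widetilde\Gamma$ given by the induction hypothesis. Put $s=\ln t$ and $z(t)=Y(s)-Z(s)$, so that $z(t)=O(\ln t)$.

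Let $J^t$ and $J$ be the resolvents of $\Gamma_t^P$ and $\widetilde\Gamma$ for $\nu=1$. Then $Jz(t)=Y(s)$. By Lemma A.1(c), the definable function
$$\delta(t)=J^tz(t)-Y(s)$$
is $O(t^{-\varepsilon})$. By its definition, $(Y(s)+\delta(t),Z(s)+\delta(t))\in\Gamma_t^P$. Equivalently, $(W,U)\in\Gamma$ for
$$W(t)=P(t)+Y(s)+\delta(t),\qquad U(t)=P'(t)+\frac{Z(s)+\delta(t)}t.$$
We compute
$$W'(t)-U(t)=\frac{Y'(s)-Z(s)}t+\delta'(t)-\frac{\delta(t)}t.$$
The first term is integrable by the substitution $s=\ln t$. The second is integrable because $\delta$ is bounded and definable. The third is $O(t^{-1-\varepsilon})$.

So $(W,U)$ is a comparison curve. Since $\ell_j(\ln t)=\ell_{j+1}(t)$, it has the required form, with $P_0=P$. If $P=0$, there are points $(x_t,v_t)\in\Gamma$ with $x_t=O(1)$ and $v_t=O(1/t)$. Any cluster point of them has the form $(x,0)$ and lies in $\Gamma$. ∎

### B.4 Proof of Theorem 3.1

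For a Shapley operator, $(\mathbf 1,0)\in L(\Gamma_T)$. So in both cases Proposition B.3 applies to $\Gamma_T$ with the stated $m$. The resulting curve satisfies $TW=W+U$. Since each $W_i'$ is eventually monotone,
$$\big|(TW(n))_i-W_i(n+1)\big|\le|U_i(n)-W_i'(n)|+|W_i'(n+1)-W_i'(n)|.$$
Both terms are summable by the consequences of (F2). Therefore
$$\sum_n\|TW(n)-W(n+1)\|<\infty,\tag{4}$$
and (2) gives (i). Part (ii) is contained in Proposition B.3.

The functions $\ell_j^\alpha$ with $\alpha>0$ are unbounded and have pairwise different orders of growth, so the $P_j$ are unique. If $T$ has a fixed point, uniqueness forces every $P_j$ to vanish. Conversely, if $P_0=0$, Proposition B.3 supplies a fixed point. This proves (iii). ∎

### B.5 Proof of Proposition 3.2

*A building block.* For $k\ge0$ and $r>0$, let $M=M_r(a_1,\dots,a_k)$ be the matrix indexed by $0,\dots,k$ with diagonal $(r,1,\dots,1)$, entries $M_{i,i-1}=-a_i$, and zeros elsewhere. Its inverse is lower triangular, with
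$$(M^{-1})_{ij}=a_{j+1}\cdots a_i/M_{jj}\qquad(i\ge j).$$
If all $a_i\ge0$, then $M^{-1}\mathbf 1$ and $M^{-\top}\mathbf 1$ are positive. After normalization they are equalizing strategies for the two players, so $\operatorname{val}M=1/(\mathbf 1^\top M^{-1}\mathbf 1)$. For $k=0$ the value is $r$. For $k\ge1$ and all $a_i\ge1$,
$$\operatorname{val}M_r(a_1,\dots,a_k)=\frac r{a_1\cdots a_k}\Big(1+O\big(1/\min_ia_i\big)\Big).\tag{5}$$

A *block* at state $s$, with parameter $r$ and target states $\sigma_1,\dots,\sigma_k$, gives each player the actions $0,\dots,k$.

- The pair $(i,i)$ pays $M_{ii}$ and stays at $s$.
- The pair $(i,i-1)$ pays $0$ and moves to $\sigma_i$.
- Every other pair pays $0$ and stays at $s$.

With continuation values $x$, the block has value $x_s+\operatorname{val}M_r(x_s-x_{\sigma_1},\dots,x_s-x_{\sigma_k})$.

*(i)* Let states $0$ and $1$ be absorbing, with payoffs $0$ and $-1$. At state $2$, use the block with $r=1$ and targets $0,1$. For $a_1,a_2\ge0$,
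$$\operatorname{val}M_1(a_1,a_2)=\frac1{(a_1+1)(a_2+1)+2}.$$
Take $W(n)=(0,-n,y_n-1)$ with $y_n=\sqrt{2\ln n}$. The defect is zero in the first two coordinates. In the third it is
$$\frac1{y_n(n+y_n)+2}-(y_{n+1}-y_n)=O(n^{-2}),$$
because both terms equal $1/(ny_n)+O(n^{-2})$. The claim follows from (2).

*(ii)* Let $c_{s,k}=2$ for $k<s$, and let $c_{s,s}=1$. At state $s$, use $s+1$ blocks indexed by $k=0,\dots,s$. Block $k$ has targets $0,\dots,k-1$ and parameter $(s+1)c_{s,k}$. Each player chooses an action in every block, and one block is then drawn uniformly and executed. Playing optimally in each block is optimal, so
$$T_s(x)=x_s+\frac1{s+1}\sum_{k=0}^s\operatorname{val}M_{(s+1)c_{s,k}}(x_s-x_0,\dots,x_s-x_{k-1}).$$

Take $W_s=\sum_{k\le s}c_{s,k}\ell_k$. For $i<s$ we have $W_s-W_i=\ell_i+O(\ell_{i+1})$. Also $\ell_k'=1/(\ell_0\cdots\ell_{k-1})$. So (5) gives
$$T_s(W(n))-W_s(n)=W_s'(n)+\sum_{k=1}^sO\Big(\frac{\ell_k'(n)\,\ell_k(n)}{\ell_{k-1}(n)}\Big).$$
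Each error term is summable, since the substitution $u=\ell_k(t)$ turns its integral into $\int^\infty ue^{-u}\,du$. Finally, $W_s(n+1)-W_s(n)=W_s'(n)+O(n^{-2})$. The claim follows from (2).

*(iii)* Take the game in (ii) with $d+1$ states, and define $\widehat T(x)=(T_s(0,x)-1)_{s=1}^d$ on $\mathbb R^d$. This map is semialgebraic and nonexpansive in the sup norm. Since $V_n(0)=n$ and $T$ commutes with adding constants, $\widehat T^n0=(V_n(s)-n)_{s=1}^d$. The last coordinate contains the term $\ell_d(n)$. ∎

## C Proofs for Section 4

### C.1 Setup

We first record a consequence of Theorem 4.1.

**(P)** *If $X$ is compact and $f:X\to X$ is nonexpansive and onto, then $f^p$ is the identity.*

Indeed, the continuous functions $y\mapsto\|f^{k+p}y-f^ky\|$ decrease to zero as $k\to\infty$. The convergence is uniform by Dini's theorem, and every $f^k$ is onto.

Let $W$ be the curve from B.4, and let $r_n=T^nx-W(n)$, a bounded sequence. The nonexpansive maps $y\mapsto T(W(t)+y)-TW(t)$ fix $0$. By (F2), they converge locally uniformly to a nonexpansive map $T_\infty$. By (4),
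$$r_{n+1}=T_\infty r_n+o(1).$$
So $T_\infty$ maps the set of cluster points of $(r_n)$ onto itself, and (P) gives $r_{n+p}-r_n\to0$.

Fix a residue $n_*\in\{0,\dots,p-1\}$, and put
$$S=T^p,\qquad w(t)=W(pt+n_*),\qquad\rho_n=r_{pn+n_*},\qquad S_ty=S(w(t)+y)-Sw(t).$$
By (4) and nonexpansiveness,
$$\rho_{n+1}=S_n\rho_n+e_n,\qquad\sum_n\|e_n\|<\infty.\tag{6}$$
Let $\Omega$ be the compact set of cluster points of $(\rho_n)$. We will show that it is a single point.

For a positive definable function $\lambda$, Lemma A.1 gives the m-dissipative set
$$\Gamma^\lambda=\lim\,\{(y,\lambda(t)(S_ty-y)):y\in\mathbb R^d\},$$
since each member of this family contains $0$. Its equilibria and its domain are
$$Z^\lambda=\{y:(y,0)\in\Gamma^\lambda\},\qquad\mathcal D^\lambda=\{y:(y,v)\in\Gamma^\lambda\text{ for some }v\}.$$
From $\rho_{n+1}-\rho_n\to0$, (6) and Lemma A.1(b), we get $\Omega\subseteq Z^1$.

### C.2 Finitely many time scales

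**Lemma C.1.** *There are positive definable functions $\lambda_0=1,\lambda_1,\dots,\lambda_N$ such that $\sum_n1/\lambda_N(n)<\infty$ and, for $1\le k\le N$,*
$$\lambda_{k-1}=o(\lambda_k),\qquad Z^{\lambda_{k-1}}\subseteq\overline{\mathcal D^{\lambda_k}}.$$

*Proof.* Let $J_{t,\nu}z$ be the solution $y$ of $y-\nu(S_ty-y)=z$. It is continuous in $\nu$ and satisfies $\|J_{t,\nu}z\|\le\|z\|$. In terms of the resolvent $J_\nu$ of $\Gamma_S$,
$$J_{t,\nu}z=J_\nu\big(z+w-\nu(Sw-w)\big)-w,\qquad w=w(t).$$
Apply (F4) to the $i$-th coordinate of $(\nu,z)\mapsto J_\nu z$, and make this invertible affine change of variables. We obtain a nontrivial identity
$$\sum_j\nu^ja_{ij}(t)\,H^t_{ij}\big(z,(J_{t,\nu}z)_i\big)=0.\tag{7}$$
Here we keep only the powers $\nu^j$ whose coefficient is not eventually zero. The functions $a_{ij}$ are positive and definable, and each polynomial $H^t_{ij}$ is normalized so that its largest coefficient has absolute value $1$. By (F2), $H^t_{ij}$ converges to a nonzero polynomial $H_{ij}$.

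List the functions $1$, $t^2$ and $(a_{ij}/a_{ij'})^{1/(j'-j)}$ for all $i$ and $j<j'$. By (F2), the ratio of any two has a limit in $[0,\infty]$. Discard those that tend to zero, keep one for each remaining order of growth, and sort them. This gives $\lambda_0=1,\dots,\lambda_N$ with $t^2=O(\lambda_N)$.

Let $\lambda=\lambda_{k-1}$ and $\mu=\lambda_k$, and consider the range
$$t\ge c,\qquad c\lambda(t)\le\nu\le\mu(t)/c.\tag{8}$$
The ratio of two weights in (7) is $(\nu/\kappa)^{j'-j}$ for a function $\kappa$ in our list. Either $\kappa=O(\lambda)$ or $\mu=O(\kappa)$. So this ratio tends to $\infty$ or to $0$, uniformly on (8), as $c\to\infty$. For each $i$, one index $j(i)$ therefore dominates. For fixed $z$, this gives
$$H_{i,j(i)}\big(z,(J_{t,\nu}z)_i\big)\to0\quad\text{uniformly on (8) as }c\to\infty.$$

Let $y\in Z^\lambda$ and $\varepsilon>0$. Choose $z$ with $\|z-y\|\le\varepsilon$ such that no $H_{i,j(i)}(z,\cdot)$ vanishes identically. Surround the real roots of each of these polynomials by disjoint open intervals of length at most $\varepsilon$. For a large fixed $c$, the number $(J_{t,\nu}z)_i$ lies in one of these intervals throughout (8). By continuity in $\nu$, it stays in the same interval when $t$ is fixed. Hence, for large $t$,
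$$\big|J_{t,c\lambda(t)}z-J_{t,\mu(t)/c}\,z\big|\le\sqrt d\,\varepsilon.$$

By Lemma A.1(a), there are $y_t\to y$ with $v_t=\lambda(t)(S_ty_t-y_t)\to0$. Since $J_{t,c\lambda(t)}(y_t-cv_t)=y_t$, we get
$$\limsup_t\|J_{t,c\lambda(t)}z-y\|\le\varepsilon.$$
On the other hand, $x_t=J_{t,\mu(t)/c}\,z$ converges by (F2), and it satisfies $\mu(t)(S_tx_t-x_t)=c(x_t-z)$. Its limit lies in $\mathcal D^\mu$ by Lemma A.1(b). So $y$ is within $O(\varepsilon)$ of $\mathcal D^\mu$, and $\varepsilon$ was arbitrary. ∎

### C.3 Passing through one time scale

For $\kappa>0$ write $[a,b]_\kappa=(\|a+\kappa b\|-\|a\|)/\kappa$. This is at most $\|b\|$ in absolute value, and it decreases to a limit $[a,b]$ as $\kappa\downarrow0$. We use the generation theorem of Crandall and Liggett together with Bénilan's uniqueness theorem (see Barbu, 2010, Chapter 4).

**(S)** *Let $\Gamma$ be m-dissipative with domain $\mathcal D$. There is a semigroup $(\Phi_s)_{s\ge0}$ of nonexpansive self-maps of $\overline{\mathcal D}$ with the following property. Suppose $u:[0,\infty)\to\overline{\mathcal D}$ is continuous and*
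$$\|u(s')-y\|\le\|u(s)-y\|+\int_s^{s'}[u(\sigma)-y,v]\,d\sigma\tag{9}$$
*for all $s\le s'$ and $(y,v)\in\Gamma$. Then $u(s)=\Phi_su(0)$.*

**Lemma C.2.** *Let $\mu$ be definable with $\mu(t)\to\infty$, and suppose $\Omega\subseteq\overline{\mathcal D^\mu}$. Put $h_n=1/\mu(n)$.*

*(a) If $\sum h_n<\infty$, then $(\rho_n)$ converges.*

*(b) If $\sum h_n=\infty$, then $\Omega\subseteq Z^\mu$.*

*Proof.* Let $(y,v)\in\Gamma^\mu$. Lemma A.1(a) gives definable comparison points $(y_t,v_t)\to(y,v)$ with $S_ny_n=y_n+h_nv_n$. By (6),
$$\|\rho_{n+1}-y_{n+1}-h_nv_n\|\le\|\rho_n-y_n\|+\epsilon_n,\qquad\epsilon_n=\|e_n\|+\|y_{n+1}-y_n\|.$$
The $\epsilon_n$ are summable by (6) and (F2). Convexity of the norm gives $\|a\|-\|a-hb\|\le h[a,b]_\kappa$ for all $h,\kappa>0$. Therefore
$$\|\rho_{n+1}-y_{n+1}\|\le\|\rho_n-y_n\|+h_n[\rho_{n+1}-y_{n+1},v_n]_\kappa+\epsilon_n.\tag{10}$$

(a) The last two terms of (10) are absolutely summable. So $\|\rho_n-y\|$ converges for every $y\in\mathcal D^\mu$, and by approximation for every $y\in\overline{\mathcal D^\mu}$. For $y\in\Omega$ the limit must be zero.

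(b) We use a limit-set argument in the style of Benaïm and Hirsch (1996). Choose times with $\tau_{n+1}-\tau_n=h_n$, so that $\tau_n\to\infty$. Let $\rho(\tau)=\rho_{n+1}$ on $(\tau_n,\tau_{n+1}]$.

Given $\varepsilon>0$, cover $\Omega$ by finitely many open $\varepsilon$-balls centered in $\mathcal D^\mu$. For large $n$, the point $\rho_n$ lies in one of them. Summing (10) for its center gives
$$\|\rho_{n'}-\rho_n\|\le2\varepsilon+C_\varepsilon(\tau_{n'}-\tau_n)+o(1)$$
as $n\to\infty$, uniformly in $n'\ge n$. Since $h_n\to0$, the shifts $\rho(\tau_n+\cdot)$ are asymptotically equicontinuous.

Fix $\bar y\in\Omega$. By the Arzelà–Ascoli argument, a subsequence of these shifts converges locally uniformly to a continuous curve $u:\mathbb R\to\Omega$ with $u(0)=\bar y$. Sum (10), pass to the limit along this subsequence, and then let $\kappa\downarrow0$. This gives (9) for $\Gamma^\mu$ and all real $s\le s'$.

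By (S), $\Phi_s\bar y=u(s)\in\Omega$ and $\Phi_su(-s)=\bar y$ for every $s\ge0$. Since $\bar y$ was arbitrary, each $\Phi_s$ maps $\Omega$ onto itself. By (P), $\Phi_{ps}$ is the identity on $\Omega$ for every $s\ge0$. Hence $u$ is constant on $[0,\infty)$.

Finally, use (D2) to choose $(y,v)\in\Gamma^\mu$ with $y-v=\bar y$. Then (9) gives $0\le[-v,v]=-\|v\|$. So $v=0$ and $\bar y\in Z^\mu$. ∎

### C.4 Proof of Theorem 4.2

We know that $\Omega\subseteq Z^{\lambda_0}$. If $\Omega\subseteq Z^{\lambda_{k-1}}$, Lemma C.1 allows us to apply Lemma C.2 with $\mu=\lambda_k$. Then either $(\rho_n)$ converges or $\Omega\subseteq Z^{\lambda_k}$. Since $\sum1/\lambda_N(n)<\infty$, we obtain convergence for some $k\le N$.

Thus $(r_n)$ converges along each residue class modulo $p$. The difference $W(t)-\sum_jP_j(\ell_j(t))$ is bounded and definable, so it also converges. This proves the expansion.

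The limits of $(r_n)$ form a periodic orbit of $T_\infty$. For a Shapley operator, $T_\infty$ is order preserving and commutes with adding constants. Every periodic point of such a map on $\mathbb R^d$ has period at most $\binom d{\lfloor d/2\rfloor}$ (Lemmens and Scheutzow, 2005), which gives the last claim. ∎
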